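# A short regret proof for module selection with a full flight simulator

Claude

*Autonomous unpublished manuscript*

## 1. Background

A session in a full flight simulator has room for only a few training modules, and these should be the ones most likely to expose a pilot's weaknesses. The manuscript *Module design for pilots training with full flight simulator* (Anonymous n.d.), called the source paper below, models this as minimizing the expected minimum of correlated normal scores. Its main theorem gives a distribution-dependent and a distribution-independent regret bound for a lower confidence bound algorithm. As in Chen et al. (2016a), the proof uses the infinite cascade of events introduced by Kveton et al. (2015).

We prove the theorem with three short lemmas. Both bounds come from one Cauchy–Schwarz inequality, applied with two choices of weights. The proof never determines how many observations of a module are enough, a step that remains even in the simplest earlier analysis we know (Wang and Chen 2017). It uses no lemma from the source paper and no existing regret bound. It also gives smaller constants and removes the dependence on the session size.

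## 2. Problem Formulation

There are $m\ge2$ modules, or *arms*. The feasible sessions, or *super arms*, form a family $\mathcal F$ of nonempty subsets of $[m]$. Each has at most $K$ elements, and every arm belongs to at least one. In round $t$ we choose $S_t\in\mathcal F$ and observe the scores

$$Y_t(i)=\theta(i)+\xi_t(i),\qquad i\in S_t.$$

The mean vector $\theta$ is unknown. The vectors $\xi_t$ are independent draws from $\mathcal N(0,\Lambda)$, where $\Lambda$ is any known covariance matrix. Write $\sigma^2(i)=\Lambda(i,i)$ and $\sigma=\max_i\sigma(i)$.

The objective under a mean vector $\nu$ is

$$r_\nu(S)=\mathbb E_{\xi\sim\mathcal N(0,\Lambda)}\Big[\min_{i\in S}\{\nu(i)+\xi(i)\}\Big].\tag{1}$$

Let $S^*$ minimize $r_\theta$. For an approximation ratio $\alpha\ge1$, define the gaps and the regret by

$$\Delta_S=\max\{r_\theta(S)-\alpha r_\theta(S^*),0\},\qquad \mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{S_t}\Big].$$

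Since only positive parts are summed, $\mathrm{Reg}(T)$ is at least the usual $\alpha$-approximation regret. Let $E_{\mathrm B}$ be the set of arms that lie in some super arm with positive gap, and put

$$\Delta_{i,\min}=\min\{\Delta_S: i\in S,\ \Delta_S>0\}\quad(i\in E_{\mathrm B}),\qquad \Delta_{\max}=\max_{S\in\mathcal F}\Delta_S.$$

The source paper refers to its Theorem 1 without displaying it. We take the statement from its Lemma 4, its equation (19) and its last display. With the bound $\Delta_{\max}\le\alpha M$ used there ($M=100$), the two claims are

$$\mathrm{Reg}(T)\le\sigma^2K\sum_{i\in E_{\mathrm B}}\frac{2136}{\Delta_{i,\min}}\ln T+\Big(\frac{\pi^2}{6}+1\Big)\alpha Mm,\tag{2}$$

$$\mathrm{Reg}(T)\le93\sigma\sqrt{mKT\ln T}+\Big(\frac{\pi^2}{6}+1\Big)\alpha Mm.\tag{3}$$

## 3. Methodology

The algorithm is the one analyzed in Section 6 of the source paper. Let $T_{i,t-1}$ count the observations of arm $i$ before round $t$, and let $\hat\mu_{t-1}(i)$ be the estimate of $\theta(i)$ at that time.

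1. In each round $t\le m$, play a preassigned super arm containing arm $t$.
2. In each round $t>m$, compute
$$c_{i,t}=\sigma(i)\sqrt{\frac{6\ln t}{T_{i,t-1}}},\qquad \underline\mu_t(i)=\hat\mu_{t-1}(i)-c_{i,t},\tag{4}$$
and play the output $S_t$ of an oracle that guarantees
$$r_{\underline\mu_t}(S_t)\le\alpha\min_{S\in\mathcal F}r_{\underline\mu_t}(S).\tag{5}$$

The source paper treats $\theta$ as random in its concentration lemma and as fixed afterwards. We therefore cover both models.

- **Fixed model.** The vector $\theta$ is fixed, and $\hat\mu_{t-1}(i)$ is the sample mean of arm $i$.
- **Bayesian model.** The vector $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ is independent of the noise, and $\hat\mu_{t-1}$ is its posterior mean given all observations. The gaps are now random, so the regret and the right side of (2) are averaged over $\theta$.

Set $D=(\mathbb E[\Delta_{\max}^2])^{1/2}$. In the fixed model $D=\Delta_{\max}$. In the Bayesian model $D$ is finite even when the gaps are unbounded, because they grow at most linearly in $\theta$.

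**THEOREM 1.** *In both models, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le\mathbb E\left[\min\left\{96\ln T\sum_{i\in E_{\mathrm B}}\frac{\sigma^2(i)}{\Delta_{i,\min}},\ \sqrt{96\,T\ln T\sum_{i\in E_{\mathrm B}}\sigma^2(i)}\right\}\right]+(m+2)D.\tag{6}$$

If $\Delta_{\max}\le\alpha M$, then $(m+2)D\le2\alpha Mm\le(\pi^2/6+1)\alpha Mm$. Hence (6) implies (2) with $96$ in place of $2136K$, and (3) with $10$ in place of $93\sqrt K$.

## 4. A special case

The following example, which the proof does not use, shows why the two models must be kept apart. For a fixed $\theta$ estimated by a posterior mean, (2) and (3) can fail.

Take $\mathcal F=\{\{1\},\{2\}\}$, $\alpha=1$, $\Lambda=I$, $\theta=(1,2)$ and $T=10^6$. Let the prior have $\mu_0=(100,2)$ and $\Sigma_0=\tau^2I$. Every radius in (4) is below $10$. As $\tau\to0$, the probability that all posterior means stay within $1$ of their prior values up to time $T$ tends to one. On that event, arm 2 is played in every round after the first. The regret thus tends to $T-1$, while the right sides of (2) and (3) are below $T/2$.

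## 5. Convergence analysis

For $t>m$, let $\varepsilon_t$ be the event that $|\hat\mu_{t-1}(i)-\theta(i)|>c_{i,t}$ for some arm $i$. The first two lemmas are the usual concentration and optimism steps. The posterior tail bound is used as in Srinivas et al. (2010).

**LEMMA 1.** *In both models,* $\ \sum_{t>m}\mathbb E[\Delta_{\max}\mathbb I\{\varepsilon_t\}]\le2D$.

*Proof.* The standard normal density satisfies $\phi(x+u)\le e^{-x^2/2}\phi(u)$ for $x,u\ge0$. Integrating over $u\ge0$ shows that a centered normal variable $Z$ with variance at most $s^2$ satisfies

$$\Pr\big[|Z|>s\sqrt{6\ln t}\,\big]\le t^{-3}.\tag{7}$$

(a) *Fixed model.* Each $S_t$ is chosen before $\xi_t$ is drawn, so the successive observations of arm $i$ form an initial segment of an i.i.d. $\mathcal N(\theta(i),\sigma^2(i))$ sequence. Apply (7) to the error of the average of its first $n$ terms. A union bound over $i\in[m]$ and $n<t$ gives $\Pr[\varepsilon_t]\le mt^{-2}$. The sum in the lemma is therefore at most $Dm\sum_{t>m}t^{-2}\le D$.

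(b) *Bayesian model.* Each choice depends on $\theta$ only through earlier observations. The posterior is therefore the same as if $S_1,\dots,S_{t-1}$ had been fixed in advance. For such a fixed design, the posterior of $\theta(i)$ is normal, with a variance that does not depend on the observed values. This variance equals the mean squared error of the posterior mean, which is at most that of the sample mean, $\sigma^2(i)/T_{i,t-1}$.

Applying (7) conditionally on the observations gives $\Pr[\varepsilon_t]\le mt^{-3}$. By Cauchy–Schwarz, the sum in the lemma is at most $D\sqrt m\sum_{t>m}t^{-3/2}\le2D$. ■

**LEMMA 2.** *If $t>m$ and $\varepsilon_t$ does not occur, then $\Delta_{S_t}\le2\max_{i\in S_t}c_{i,t}$.*

*Proof.* Let $c=\max_{i\in S_t}c_{i,t}$. We have $\theta-2c\le\underline\mu_t$ on $S_t$, and $\underline\mu_t\le\theta$ on all arms. By (1), $r_\nu(S)$ is nondecreasing in $\nu$, and adding a constant to $\nu$ on $S$ adds that constant to $r_\nu(S)$. Together with (5), this gives

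$$r_\theta(S_t)-2c\le r_{\underline\mu_t}(S_t)\le\alpha r_{\underline\mu_t}(S^*)\le\alpha r_\theta(S^*).\qquad■$$

Let $G$ be the set of rounds $m<t\le T$ in which $\Delta_{S_t}>0$ and $\varepsilon_t$ does not occur. Put $R=\sum_{t\in G}\Delta_{S_t}$. The next lemma replaces everything after Lemma 4 in the source paper.

**LEMMA 3.** *On every sample path,*

$$R\le96\ln T\sum_{i\in E_{\mathrm B}}\frac{\sigma^2(i)}{\Delta_{i,\min}}\qquad\text{and}\qquad R^2\le96\,T\ln T\sum_{i\in E_{\mathrm B}}\sigma^2(i).$$

*Proof.* Assign each $t\in G$ to one arm $i\in S_t$ with the largest $c_{i,t}$. This arm lies in $E_{\mathrm B}$. Let $N_i$ be the number of rounds assigned to $i$. Before the $n$th of them, arm $i$ has been observed at least $n$ times, counting the initialization. By Lemma 2 and $\sum_{n\le N}n^{-1/2}\le2\sqrt N$,

$$R\le\sum_{i\in E_{\mathrm B}}\sum_{n=1}^{N_i}2\sigma(i)\sqrt{\frac{6\ln T}{n}}\le\sqrt{96\ln T}\sum_{i\in E_{\mathrm B}}\sigma(i)\sqrt{N_i}.\tag{8}$$

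For any positive weights $w_i$, Cauchy–Schwarz gives

$$R^2\le96\ln T\,\Big(\sum_{i\in E_{\mathrm B}}\frac{\sigma^2(i)}{w_i}\Big)\Big(\sum_{i\in E_{\mathrm B}}w_iN_i\Big).\tag{9}$$

With $w_i=\Delta_{i,\min}$, the last factor is at most $R$, because each round assigned to $i$ contributes at least $\Delta_{i,\min}$ to $R$. Dividing by $R$ proves the first bound, the case $R=0$ being trivial. With $w_i=1$, the last factor is at most $T$, which proves the second. ■

*Proof of Theorem 1.* A round with positive gap is an initialization round, a round in which $\varepsilon_t$ occurs, or a member of $G$. Hence

$$\sum_{t=1}^T\Delta_{S_t}\le m\Delta_{\max}+\sum_{t=m+1}^T\Delta_{\max}\mathbb I\{\varepsilon_t\}+R.$$

The first term has expectation at most $mD$, and the second at most $2D$ by Lemma 1. Bounding the third by Lemma 3 yields (6), and with it (2) and (3). ■

**Remark 1 (Earlier proofs).** The closest result is Theorem 1 of Chen et al. (2016b), for bounded outcomes and objectives that are smooth in the maximum norm. It already has no factor $K$, and the idea of assigning each round to a single arm comes from that work. Their proof sorts the super arms by gap, sets a sampling threshold for each gap, sums over the intervals between thresholds and compares the sum with an integral. The distribution-independent bound needs a further argument.

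Wang and Chen (2017, Appendix B.2) avoid both the sorting and the cascade of events. They keep a threshold for each arm and use "reverse amortization" to move the errors of arms above their thresholds onto arms below them. A free parameter is then tuned for the distribution-independent bound. Lemma 3 needs no threshold, sorting, transfer of errors or split into small and large gaps. The minimum gaps enter only as the weights in (9).

**Remark 2 (Sources of the ideas).** Summing confidence radii as in (8) and taking equal weights is the standard route to $\sqrt T$ bounds; see Russo and Van Roy (2014). Bounding the regret by a multiple of its own square root is the self-bounding technique. It was used for mirror descent and regularized-leader algorithms by Wei and Luo (2018) and Zimmert and Seldin (2021), and for semi-bandits by Zimmert et al. (2019). Jaksch et al. (2010) use a related step for an optimistic algorithm. Bounding Bayesian regret for each instance and then averaging follows Atsidakou et al. (2023). Our contribution is the observation that self-bounding, applied to the counts $N_i$ on each sample path, replaces the whole combinatorial counting argument.

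**Remark 3 (Sums of radii).** The simplification does not depend on having a maximum in Lemma 2. Suppose we know only that $\Delta_{S_t}\le2\sum_{i\in S_t}c_{i,t}$, which is the kind of estimate used by Kveton et al. (2015) and Wang and Chen (2017). Assign each round of $G$ to every arm in $S_t$. Then (8) and (9) hold as written, and the last factor in (9) is at most $KR$ or $KT$ for the two choices of weights. Lemma 3 follows with $96K$ in place of $96$, which still implies (2) and (3).

## References

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. *Advances in Neural Information Processing Systems* 36. arXiv:2306.09136.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016a) Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems* 29. arXiv:1610.06603.

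Chen W, Wang Y, Yuan Y, Wang Q (2016b) Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research* 17(50):1–33. arXiv:1407.8339.

Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11:1563–1600.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *International Conference on Artificial Intelligence and Statistics*. arXiv:1410.0949.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*.

Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems* 30. arXiv:1703.01610.

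Wei CY, Luo H (2018) More adaptive algorithms for adversarial bandits. *Conference on Learning Theory*.

Zimmert J, Luo H, Wei CY (2019) Beating stochastic and adversarial semi-bandits optimally and simultaneously. *International Conference on Machine Learning*. arXiv:1901.08779.

Zimmert J, Seldin Y (2021) Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research* 22(28):1–49.
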